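# Overlapping Clustering Without Pure Nodes: Smoothed Cones Can Be Learned in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed membership networks and topic models, every node or word is a non-negative combination of $K$ unknown exemplars. Efficient methods with guarantees typically need the exemplars to appear in the data, as pure nodes or anchor words, or need the memberships to follow a prescribed prior. We show that a slight random perturbation makes both assumptions unnecessary. An adversary chooses the memberships, the degrees and any linearly independent exemplars. Each membership weight is then multiplied by an independent random factor, whose variance may be an arbitrarily small constant. If no node carries more than an inverse polynomial share of a community, our algorithm recovers the memberships of every node in time polynomial in both $n$ and $K$. It tolerates inverse polynomial noise. Without noise, it is exact whenever the factors can vanish. As consequences, we learn the degree-corrected mixed membership blockmodel when each node has its own Dirichlet prior, and we learn topics without anchor words from two words per document.

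## 1 Introduction

A researcher may work in several fields, and a word may be used in several subjects. Mixed membership blockmodels [3], their degree-corrected version (DCMMSB) [4] and topic models [5] all describe such overlaps. Mao, Sarkar and Chakrabarti [1] reduced these models to one geometric problem. We observe a noisy version of $Z=MY_P$, where $M\in\mathbb R_{\ge0}^{n\times K}$ holds the weights and the rows of $Y_P$ are the corners of a cone. If every corner occurs in the data, a one-class SVM finds the corners, and regression gives $M$. The other nodes and the degrees can be arbitrary.

The corners, however, need not occur. The network theorems of [1] draw memberships from a Dirichlet distribution, which produces pure nodes with probability zero. Under the uniform Dirichlet, a node puts half of its weight in one community with probability at most $K2^{1-K}$. So even roughly pure nodes require exponentially large networks. Can we keep the freedom that the cone formulation gives to memberships and degrees, without seeing any corner?

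Some assumption is needed. Exact non-negative matrix factorization is NP-hard even when the inner dimension equals the rank [6], and the known general algorithms are exponential in $K$ [7].

Existing approaches fall into three groups. The first keeps the geometry and asks for nearly pure nodes [8, 9, 10], or for well-filled faces that intersect in the corners [11]. The second uses moments. Tensor methods learn a single Dirichlet prior without degree correction [12, 13, 14], and dictionary learning handles weights with small cross moments [15]. Alternating minimization allows stronger correlations, but needs a warm start [16]. The third group minimizes volume under a scattering condition. This gives identifiability [17, 18] and, in recent work of Barbarino, Gillis and Saha, robustness to noise [19]. Those guarantees concern the global optimum of a non-convex program. The convex reformulation of [20] must first enumerate the facets of the data polytope, and there can be exponentially many.

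In this paper we study the cone problem by smoothed analysis [21]. As in smoothed tensor decomposition [22], we perturb the hidden factor. The perturbation is multiplicative, so zeros stay zero and pure nodes stay pure. The weights before perturbation can be dense or sparse, and correlated in any way. We prove that $M$ can then be recovered in polynomial time, with a per-node error bound and with no condition on $Y_P$ beyond full rank (Theorem 2.6). To our knowledge, this is the first polynomial-time guarantee of this kind. Every Dirichlet distribution with bounded parameters is a special case, even if the parameters change from node to node.

Let us see why the usual moment methods do not suffice. Fix an order $j$. Gaussian quadrature gives a law on $j+1$ positive points whose first $j$ moments are those of a normal law with mean one and small variance. If the moments of the random factor are close enough to one, we can adjust the $j+1$ probabilities so that the *perturbed* weight has these moments. Now let the adversary draw all weights independently from the adjusted law. The first $j$ moments of a row are then invariant under every rotation that fixes $\mathbf 1$, so they do not determine the corners.

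Our method looks for the facets of the cone, since the perturbation pushes some nodes close to each facet. Like the one-class SVM, we consider hyperplanes that have all the data on one side. After normalization, the true facet normals are the longest such vectors in an unknown Euclidean norm. We show that this fact has a sum-of-squares proof of *constant degree*, whatever the adversary does. A semidefinite program can then find the norm together with a rough facet, and a linear program makes the facet accurate.

Several tools are borrowed. The dual view of facets appears in [17, 23], and ellipsoids of extremal volume in [20, 24]. Certifying non-negativity with squared densities is related to [25]. The Gaussian rounding step is due to Ma, Shi and Steurer [26]. Our main technical contributions are the certificate (Lemma 2.2) and its use without knowledge of the norm.

## 2 Proposed work

Fix a random variable $\xi\ge0$ with unbounded support, $\mathrm E\xi=1$ and $\mathrm E\xi^4<\infty$. We require $\mathrm P(\xi\le s)\ge c_0s^a$ on $(0,1]$ for some $a,c_0>0$. Two examples are $\mathrm{Gamma}(a)/a$ and the clipped Gaussian $(1+\sigma\mathcal N(0,1))_+$, rescaled to mean one. In both, the variance can be made arbitrarily small.

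**Assumption 2.1 (Smoothed weights).** The rows of $M$ are
$$m_i=t_i\,(h_i\circ\xi_i),\qquad i\in[n],$$
where $\circ$ is the entrywise product and:

(a) $H\in\mathbb R_{\ge0}^{n\times K}$, with rows $h_i$, is any fixed matrix without a zero column.

(b) Each $\xi_i$ consists of $K$ independent copies of $\xi$.

(c) The scalar $t_i>0$ may depend on $\xi_i$, and $\mathrm Et_i^4,\ \mathrm Et_i^{-4}\le L$. The pairs $(t_i,\xi_i)$ are independent.

Degrees enter through the lengths of the $h_i$. The factors $t_i$ also let them depend on the perturbed memberships. The largest share of a community held by one node is
$$\omega=\max_{i,k}\frac{h_{ik}}{\sum_jh_{jk}}.$$
Column scales can be moved between $M$ and $Y_P$. Our target is therefore $\bar M$, the matrix $M$ with its columns scaled to sum to one.

**Problem 1 (Ideal cone problem).** Given $Z=\bar MY_P$, where $Y_P$ is an unknown matrix of rank $K$, find $\bar M$.

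By keeping $K$ independent columns of $Z$, we may take $Y_P$ to be square.

**Problem 2 (Empirical cone problem).** Given $\hat Z=(\bar M+E)Y_P\in\mathbb R^{n\times K}$, where $Y_P$ is invertible and the rows of $E$ satisfy $\|E_i\|_1\le\epsilon\|\bar m_i\|_1$, estimate $\bar M$. Both $E$ and $Y_P$ may depend on $M$.

**Notation:** We assume $2\le K\le n$. The letter $C$ denotes constants that depend only on $L$ and the law of $\xi$, and may change between lines. Unmarked norms are Euclidean or spectral, and $u_-=\max(-u,0)$. As is customary for sum-of-squares algorithms, we count the exact solution of a convex program of polynomial size as a polynomial-time step.

### 2.1 The Ideal Cone Problem

We start with the intuition. Our algorithm is invariant under linear changes of coordinates, so take $Y_P=I$. Suppose that $Zw\ge0$ and $\mathbf 1^TZw=\sum_kw_k=1$. The unit vectors $e_k$, which are the facet normals, satisfy these constraints.

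We can reweight the nodes so that the $k$-th random factor has mean $x_k>0$. This takes polynomially many nodes as long as $\|x-\mathbf 1\|$ is bounded and $x$ stays away from zero. The reweighted rows sum to about $x$, *regardless of $H$*. Hence $\sum_kw_kx_k\gtrsim0$. Taking $x\approx\mathbf 1-e_k$, and then $x_k\approx(1-w_k)^2$, gives
$$w_k\lesssim1,\qquad \|w\|^2+\sum_kw_k^2(1-w_k)\lesssim1 .$$
So $\|w\|\lesssim1$, and equality is approached only near the $e_k$. Making this argument algorithmic gives the following result, which is the case $\epsilon=\tau=0$ of Theorem 2.6.

**Theorem 2.1 (Exact factorization).** Under Assumption 2.1, suppose that $\mathrm P(\xi=0)>0$. Then Problem 1 can be solved exactly, up to the order of the columns, in time $n^C$ and with probability at least $1-K^C\sqrt\omega-2^{-n}$.

For example, if all entries of $H$ lie in $[1,2]$, then $\omega\le2/n$, and $n=\mathrm{poly}(K)$ nodes suffice.

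### 2.2 The Empirical Cone Problem

Let $c=\sum_i\hat z_i$, and let $\ell(w)=\sum_i(\hat z_i^Tw)_-$ be the hinge loss. We use the soft-margin set
$$\mathcal D=\{w: c^Tw\le1,\ \ell(w)\le\eta\}.$$
With slack variables, it is described by
$$c^Tw\le1,\qquad s_i\ge0,\qquad \hat z_i^Tw+s_i\ge0,\qquad \textstyle\sum_is_i\le\eta. \tag{1}$$
We also use the hard-margin program
$$\text{maximize } u^Tw\quad\text{s.t.}\quad \hat Zw\ge0,\quad c^Tw=1. \tag{2}$$

Write each constraint of (1) as a non-negative polynomial. A *certificate* is a sum of terms, each a square times a product of such constraints. We write $f\preceq g$ if $g-f$ is a certificate whose terms have degree at most a constant $C$. A *pseudo-expectation* $\tilde{\mathrm E}$ of degree $d$ is a linear functional on polynomials of degree at most $d$ that maps $1$ to $1$ and is non-negative on all such terms. Pseudo-expectations are described by semidefinite constraints of size $n^{O(d)}$.

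The parameters are chosen in the following order. First, $\delta$ is a small absolute constant. Next, $d$ is a constant exceeding the degrees of all certificates below. Then
$$\eta\gg\zeta_1\gg\tau_1\gg\zeta_2\gg\vartheta \tag{3}$$
all have the form $K^{-C}$, with each exponent large in terms of the earlier ones. Finally, fix $\tau\ge0$ with $p:=\mathrm P(\xi\le\tau)>0$, and assume $\epsilon+\tau\le\vartheta/4$. The algorithm does not need to know $\epsilon$ or $\tau$.

For the analysis, scale the columns of $H$ so that $\mathrm EM$ has unit column sums, and choose coordinates in which the noiseless part of $\hat Z$ is $M$. The next four lemmas hold on an event $\mathcal E$ of probability at least $1-K^C\sqrt\omega/p$, which depends only on the pairs $(t_i,\xi_i)$. Proofs are in the Appendix.

**Lemma 2.2 (Long normals are facets, certifiably).** We have $w_k\preceq1+\delta/2$ for all $k$, and
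$$\sum_k(2w_k^2-w_k^3)\preceq1+\delta/2 .$$

A rough estimate of one coordinate function is enough to find a facet accurately.

**Lemma 2.3 (Hard margins sharpen rough facets).** Suppose $|u^Tw-w_k|\le1/10$ for all $w\in\mathcal D$. Then every solution $w$ of (2) satisfies
$$\|w-e_k/c_k\|_\infty\le C(K/\eta)^2(\epsilon+\tau).$$

Our rounding step may also propose poor objectives $u$, so we need a test for solutions of (2). Let $\Sigma_0$ be the matrix $\tilde{\mathrm E}[ww^T]$ of largest determinant, and put $\|w\|_*=\|\Sigma_0^{-1/2}w\|$. Call $w$ *rigid* if
$$c^Tw'=0\ \text{ and }\ \ell(w+w'),\,\ell(w-w')\le\zeta_2\quad\Longrightarrow\quad\|\Sigma_0^{-1/2}w'\|_\infty\le\zeta_1 .$$
This can be checked with $2K$ linear programs.

**Lemma 2.4 (Only facets are rigid).** The solutions in Lemma 2.3 are rigid. Conversely, every rigid feasible point of (2) is within distance $3K^{3/2}\zeta_1$ of some $e_j/c_j$.

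Algorithm 1 finds one facet in each pass, working modulo the facets already found.

**Lemma 2.5 (Each pass finds a new facet).** Suppose $F$ consists of fewer than $K$ vectors, each within $3K^{3/2}\zeta_1$ of a different $e_j/c_j$. Then each draw in Step 2(d) has probability at least $K^{-C}$ of giving an objective $u$ that satisfies the hypothesis of Lemma 2.3 for a new index $k$.

**Theorem 2.6 (Smoothed cones can be learned in polynomial time).** There is a constant $C$ such that the following holds under Assumption 2.1. Let $p=\mathrm P(\xi\le\tau)>0$ and $\epsilon+\tau\le K^{-C}$. Algorithm 1 runs in time $n^C$. With probability at least $1-K^C\sqrt\omega/p-2^{-n}$, there is a permutation matrix $\Pi$ such that
$$\|e_i^T(\hat M\Pi-\bar M)\|_1\le K^C(\epsilon+\tau)\,\|e_i^T\bar M\|_1\qquad\text{for every } i\in[n].$$

**Algorithm 1: SVM-facet**

*Input:* $\hat Z\in\mathbb R^{n\times K}$. *Output:* estimated weights $\hat M$.

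1. Set $F=\emptyset$ and compute $\Sigma_0$.
2. For $K'=K,K-1,\dots,1$:
   - (a) Choose $Q\in\mathbb R^{K'\times K}$ with kernel $\mathrm{span}(F)$. Write $x=Qw$.
   - (b) Maximize $\log\det\tilde{\mathrm E}[xx^T]$ over pseudo-expectations of degree $d$ for (1). Call the optimal matrix $\Sigma_1$.
   - (c) Solve again with the added constraint $x^T\Sigma_1^{-1}x\le K'$, obtaining $\tilde{\mathrm E}_2$ and $\Sigma_2$. Put $S=K'((1-\delta)\Sigma_1+\delta\Sigma_2)$ and $\tilde x=S^{-1/2}x$.
   - (d) Repeat up to $nK^C$ times. Draw a standard Gaussian matrix $G$, and let $\hat u$ be a top unit eigenvector of $\tilde{\mathrm E}_2[(\tilde x^TG\tilde x)\tilde x\tilde x^T]$. Solve (2) with each of the objectives $\pm\hat u^T\tilde x$. If a solution is rigid and has $\|\cdot\|_*$-distance at least $1/2$ from every member of $F$, add it to $F$ and end the pass.
3. Let $W$ have the members of $F$ as columns. Solve (2) with each row of $W^{-1}$ as objective, and let $\hat W$ have the solutions as columns.
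4. Return $\hat M=\hat Z\hat W$.

## 3 Applications

### 3.1 Network models

In the DCMMSB, the edges $A_{ij}=A_{ji}$ are independent Bernoulli variables with mean matrix $P=\rho\Gamma\Theta B\Theta^T\Gamma$. Here $\Gamma=\mathrm{diag}(\gamma_i)$, and the rows $\theta_i$ of $\Theta$ are probability vectors. We take $B\in[0,1]^{K\times K}$ to have unit diagonal, which is the identifiability condition of [1].

Fix $a\ge5$ and let $\xi\sim\mathrm{Gamma}(a)/a$. Call the model *smoothed* if
$$\theta_i=\frac{\bar\theta_i\circ\xi_i}{\bar\theta_i^T\xi_i},\qquad \gamma_i=\bar\gamma_i\,f_i(\theta_i).$$
The probability vectors $\bar\theta_i$, the numbers $\bar\gamma_i>0$ and the functions $f_i$ with values in $[1,L]$ are arbitrary and unknown.

**Lemma 3.1 (Dirichlet memberships are smoothed).** Let $\theta_i\sim\mathrm{Dirichlet}(\alpha_i)$ be independent, with all $\alpha_{ik}<a$. Then the $\theta_i$ have the form above, for independent random vectors $\bar\theta_i$ that are independent of the $\xi_i$ and satisfy $\mathrm E\bar\theta_{ik}\ge\mathrm E\theta_{ik}/C$.

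**Theorem 3.2 (Consistent memberships for each node, without pure nodes).** Consider a smoothed DCMMSB. Let $\nu\ge K$ be such that $\gamma_i\in[1/\nu,1]$, the smallest singular value of $B$ is at least $1/\nu$, and $\sum_i\bar\theta_{ik}\ge n/\nu$ for all $k$. In time $n^C$ we can compute $\hat\Theta$ from $A$ such that, for some permutation matrix $\Pi$,
$$\max_i\|e_i^T(\hat\Theta\Pi-\Theta)\|_1\le\nu^C\left(\frac{\log^2n}{\sqrt{n\rho}}+n^{-1/(4a)}\right)$$
with probability at least $1-\nu^Cn^{-1/4}$.

*Remark 3.1.* Up to logarithms, the first term has the same dependence on $n\rho$ as the bound in [1]. The second term accounts for the distance from the nearest nodes to the facets. By Lemma 3.1 and a Chernoff bound, the theorem covers node-specific Dirichlet priors whenever every community has expected size at least $Cn/\nu$.

### 3.2 Topic Models

Let $T$ be the word-topic matrix for a vocabulary of $n$ words. Each of $D$ documents independently draws topic proportions $\pi$ from an arbitrary unknown distribution. It then draws at least two independent words from $T\pi$. Put $\lambda=\lambda_K(\mathrm E[\pi\pi^T])$ and $T_{\min}=\min_i\|e_i^TT\|_1$.

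**Theorem 3.3 (Consistent topics for each word, without anchor words).** Suppose $T=\bar M$, where $M$ satisfies Assumption 2.1, and let $p=\mathrm P(\xi\le\tau)>0$. In polynomial time we can compute $\hat T$ such that, for some permutation matrix $\Pi$,
$$\max_i\frac{\|e_i^T(\hat T\Pi-T)\|_1}{\|e_i^TT\|_1}\le K^C\left(\tau+\frac{n}{\lambda T_{\min}D^{1/4}}\right),$$
provided the right side is at most one. The probability of success is at least $1-K^C\sqrt\omega/p-D^{-1/2}-2^{-n}$.

*Remark 3.2.* Topics drawn from a symmetric Dirichlet prior with a fixed parameter, as in smoothed LDA [5], satisfy Assumption 2.1. This follows from the Beta-Gamma identity used for Lemma 3.1, with $t_i=1$ and, with high probability, $\omega=O(1/n)$. Hence a vocabulary polynomial in $K$ suffices. The guarantee of approximate anchor words in [10] needs one that is exponential in $K$.

## 4 Conclusions

We showed that the cone problem of [1] can be solved in polynomial time without pure nodes, once the weights are slightly perturbed. The result allows arbitrary correlations before the perturbation, heterogeneous degrees and any full-rank set of corners.

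The contribution is theoretical, and we report no experiments. The exponent $C$ is large and depends on the law of the perturbation. We do not claim that the error rates are optimal. When pure nodes exist, SVM-cone is far faster and needs no perturbation.

# Appendix

## A Geometric structure of a smoothed cone

**Normalization.** Moving the factor $\mathrm Et_i$ into $h_i$, we may assume $\mathrm Et_i=1$. This changes $L$ and $\omega$ by constant factors. Put $g_i=h_i\circ\xi_i$ and $\mu_{ik}=\mathrm E[t_i\xi_{ik}]$. Bessel's inequality gives the first bound below. The second follows from it and from $(\mathrm E\sqrt\xi)^2\le\mu_{ik}\,\mathrm Et_i^{-1}$:
$$\sum_k(\mu_{ik}-1)^2\le C,\qquad 1/C\le\mu_{ik}\le C. \tag{4}$$
Our scaling of the columns means that
$$\sum_ih_{ik}\mu_{ik}=1. \tag{5}$$
Hence $\bar h:=\sum_ih_i$ has entries in $[1/C,C]$, and $\sum_ih_{ik}^2\le C\omega$.

**The event $\mathcal E$.** We require the following three conditions, and a fourth given in Lemma B.1.

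- **(E1)** For $\psi(u)=u$ and $\psi(u)=u_-$, the sum $\sum_i\psi(m_i^Tw)$ is within $\vartheta\|w\|_\infty$ of its mean, for all $w$.
- **(E2)** Let $k\in[K]$, $\tau'\in\{\tau,\tau_1\}$, $p'=\mathrm P(\xi\le\tau')$ and $I=\{i:\xi_{ik}\le\tau'\}$. Then $\sum_{i\in I}(g_i^Tw)_-$ is within $\vartheta p'\|w\|_\infty$ of its mean, for all $w$. Also $\sum_{i\in I}\|g_i\|_1\le CKp'$ and $\sum_{i\in I}h_{ik}\le Cp'$.
- **(E3)** $\sum_i(1+1/t_i)\|g_i\|_1\le CK$.

Let $X_i$ be independent random vectors, and let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Symmetrization and the contraction principle [27, Theorem 4.12] give
$$\mathrm E\sup_{\|w\|_\infty\le1}\Big|\sum_i\big(\psi(X_i^Tw)-\mathrm E\psi(X_i^Tw)\big)\Big|\le4\sum_k\Big(\sum_i\mathrm EX_{ik}^2\Big)^{1/2}.$$
For $X_i=m_i$ and $X_i=1\{i\in I\}g_i$, the right side is at most $CK\sqrt\omega$. The remaining sums have means of the stated order and standard deviations at most $CK\sqrt\omega$. Since $p'\ge p$, Markov's inequality shows that (E1)–(E3) fail with probability at most $K^C\sqrt\omega/p$.

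By (E1), the column sums of $M$ are within $\vartheta$ of one. Replacing $\epsilon$ by $4\epsilon$, we may therefore write
$$\hat Z=M+E,\qquad\|E_i\|_1\le\epsilon\|m_i\|_1,\qquad \epsilon,\tau\le\vartheta .$$
In particular, $\|Ew\|_1\le2K\epsilon\|w\|_\infty$, $\|c-\mathbf 1\|_1\le3K\vartheta$ and $\ell(e_k)\le2K\epsilon$. So $e_k/c_k\in\mathcal D$.

**Lemma A.1.** For all $w$,
$$\|w\|+|\bar h^Tw|\le C\|\hat Zw\|_1=C\big(c^Tw+2\ell(w)\big).$$
Hence $\|w\|+|\bar h^Tw|\le R$ on $\mathcal D$, for a constant $R\ge1$. Also, $\sigma_K(\bar M)\ge1/(C\sqrt n)$.

*Proof.* Let $X=g_i^Tw$. Independence gives $\mathrm EX^2=(h_i^Tw)^2+\mathrm{var}(\xi)\|h_i\circ w\|^2$ and $\mathrm EX^4\le C(\mathrm EX^2)^2$. By Hölder's inequality,
$$\mathrm EX^2\le(\mathrm E[t_i|X|])^{1/2}(\mathrm Et_i^{-4})^{1/8}(\mathrm EX^4)^{3/8}.$$
Thus $C\,\mathrm E|m_i^Tw|\ge|h_i^Tw|+\|h_i\circ w\|$. Summing over $i$ and using the triangle inequality gives $C\,\mathrm E\|Mw\|_1\ge|\bar h^Tw|+\|\bar h\circ w\|$.

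By (E1), replacing $\mathrm E\|Mw\|_1$ by $\|Mw\|_1$ or $\|\hat Zw\|_1$ costs at most $CK\vartheta\|w\|$, which can be absorbed. The last claim follows from $\|Mw\|\ge\|Mw\|_1/\sqrt n$. ∎

The next lemma says that deleting a coordinate of a nearly valid normal leaves it nearly valid.

**Lemma A.2.** Let $w\in\mathcal D$, $k\in[K]$ and $v=w-w_ke_k$. For $\tau',p'$ as in (E2),
$$\ell(v)\le CK\left[\|v\|_\infty^{1/2}\Big(\tau'+\epsilon+\frac{\sqrt{\ell(w)}}{p'}\Big)^{1/2}+\sqrt\vartheta\,\|v\|_\infty\right].$$

*Proof.* For $i\in I$,
$$(g_i^Tv)_-\le(\hat z_i^Tw)_-/t_i+R\epsilon\|g_i\|_1+R\tau'h_{ik}.$$
We have $|\hat z_i^Tw|\le2Rt_i\|g_i\|_1$. So Cauchy–Schwarz and (E3) give $\sum_i(\hat z_i^Tw)_-/t_i\le C\sqrt{K\ell(w)}$.

Define the deterministic function $\Phi(v)=\sum_i\mathrm E(g_i^Tv)_-$. Since $v_k=0$, the mean in (E2) equals $p'\Phi(v)$. Summing over $I$ gives
$$\Phi(v)\le CK\big(\tau'+\epsilon+\sqrt{\ell(w)}/p'\big)+\vartheta\|v\|_\infty .$$
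Next, $\mathrm E[t_i^2|g_i^Tv|]\le C\|h_i\|_1\|v\|_\infty$. Cauchy–Schwarz therefore gives
$$\sum_i\mathrm E(m_i^Tv)_-\le\big(CK\|v\|_\infty\Phi(v)\big)^{1/2}.$$
By (E1), $\ell(v)$ exceeds the left side by at most $CK\vartheta\|v\|_\infty$. ∎

## B Certificates of constant degree

Write $|f|\preceq A$ for $\pm f\preceq A$. Certificates are closed under sums, and under products with a bounded number of factors. We use three further rules.

1. Lemma A.1 and Farkas' lemma give $|w_k|\preceq R$ and $\bar h^Tw\preceq R$.
2. A polynomial in $w_k$ of bounded degree that is non-negative on $[-R,R]$ is $\succeq0$, by the Markov–Lukács theorem.
3. If $|f|\preceq A$ and $|g|\preceq A'$, then $|fg|\preceq AA'$. Indeed, $2(AA'\pm fg)=(A+f)(A'\pm g)+(A-f)(A'\mp g)$.

The *coefficient norm* of a polynomial is the sum of the absolute values of its coefficients. By these rules, a polynomial $f(w)$ of bounded degree and coefficient norm $A$ satisfies $|f|\preceq CA$.

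Call $W(w,\xi_1,\dots,\xi_K)$ a *weight* if it is a polynomial in $w$ of degree at most $C$, with coefficient norm at most $K^C$ for all values of the $\xi_k$. Expectations of weights are taken coefficient by coefficient. In this section, the arguments $\xi_1,\dots,\xi_K$ of a generic weight denote independent copies of $\xi$.

**Lemma B.1 (Averaging the constraints).** Fix weights $W_1,\dots,W_n$ and let $\delta_0=\delta/10$. There is an event (E4), of probability at least $1-K^C\sqrt\omega$, on which the following holds given (E1)–(E3). If every $W_i(w,\xi_i)\succeq0$, then
$$\sum_{i,k}h_{ik}w_k\,\mathrm E[W_i(w,\xi_i)\xi_{ik}]\succeq-\delta_0. \tag{6}$$

*Proof.* Let $\lambda_i=1\{t_i\ge1/\Lambda\}/t_i$, with $\Lambda$ chosen below. We have $\sum_i\lambda_iW_i\cdot(\hat z_i^Tw+s_i)\succeq0$ and $\lambda_iW_i\preceq\Lambda K^C$. Therefore
$$\sum_i\lambda_iW_i\,\hat z_i^Tw\succeq-\Lambda K^C\eta .$$
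We compare this polynomial with the one in (6), in coefficient norm.

- Replacing $\hat z_i$ by $m_i$ costs at most $K^C\epsilon$, by (E3). What remains is $\sum_i1\{t_i\ge1/\Lambda\}W_i\,g_i^Tw$.
- This sum has at most $K^C$ coefficients, each with variance at most $K^C\omega$. Let (E4) be the event that the sum is within $\vartheta$ of its mean.
- Dropping the indicators from the mean costs at most $K^C\Lambda^{-2}$, since $\mathrm P(t_i<1/\Lambda)\le L\Lambda^{-4}$.

None of these exponents depends on $\Lambda$. Choose $\Lambda$ to be a large power of $K$, and then choose $\eta$ and $\vartheta$ as in (3). ∎

We apply Lemma B.1 to $K+2$ fixed families of weights, and include the corresponding events in $\mathcal E$.

**Small shifts.** Choose a bounded function $\varphi$ with $\mathrm E\varphi(\xi)=0$ and $\mathrm E[\xi\varphi(\xi)]=1$. Choose $\chi\ge0$, a multiple of $1\{\xi<1\}$ or of $1\{\xi>1\}$, so that $\mathrm E[(\xi-1)(\varphi^2+\chi)]=0$. Put $A_1=\mathrm E[\varphi^2+\chi]$. For a vector $z$, define the sum of squares
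$$W^z=\frac12\Big(1+\sum_kz_k\varphi(\xi_k)\Big)^2+\frac12\sum_kz_k^2\chi(\xi_k).$$
By independence,
$$\mathrm EW^z=\tfrac12(1+A_1\|z\|^2),\qquad \mathrm E[W^z(\xi_k-1)]=z_k. \tag{7}$$

**Lemma B.2.** $\|w\|^2\preceq C$.

*Proof.* Apply Lemma B.1 with every $W_i=W^{-\beta w}$, for a small constant $\beta>0$. By (7),
$$\beta\sum_k\bar h_kw_k^2\preceq\delta_0+\tfrac12(1+A_1\beta^2\|w\|^2)\,\bar h^Tw\preceq\delta_0+\tfrac R2(1+A_1\beta^2\|w\|^2).$$
Since $\bar h_k\ge1/C$, the last term can be absorbed when $\beta$ is small enough. ∎

We now pass from small shifts to shifts of any constant size. The identity in the next lemma has to be exact, because errors would add up over the $K$ columns.

**Lemma B.3 (Polynomial reweighting).** Fix a compact interval $J\subset(0,\infty)$ with $1$ in its interior, and a constant $A_0$. Let $x_k$ be a polynomial in $w_k$ of degree at most two that maps $[-R,R]$ into $J$. Suppose $\sum_k(x_k-1)^2\preceq A_0$. Then there is a weight $W$, whose construction does not depend on the data, with $W\succeq0$ and
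$$\mathrm E[W\xi_k]=x_k\quad\text{for all }k .$$

*Proof.* Let $\lambda=\min J/2$ and $x_k'=1+(x_k-1)/(1-\lambda)$. These polynomials take values in a fixed compact interval $J'\subset(0,\infty)$, and $\sum_k(x_k'-1)^2\preceq4A_0$. Let $\delta_1>0$ be a constant to be chosen at the end.

*Step 1: one coordinate.* Fix $T_0>\max J'$. Let $q_\beta(\xi)$ be proportional to $\exp(\beta\min(\xi,T_0)/2)$, with $\mathrm Eq_\beta=1$. The function $\beta\mapsto\mathrm E[\xi q_\beta^2]/\mathrm E[q_\beta^2]$ is smooth and equals $1$ at $\beta=0$. Its derivative is the covariance of $\xi$ and $\min(\xi,T_0)$ under the tilted law, which is positive. Its limits at $-\infty$ and $+\infty$ are $0$ and $\mathrm E[\xi\mid\xi\ge T_0]$. So it has a smooth inverse $\beta(x)$ on $J'$.

The map $\psi^*_x=(q_{\beta(x)}-1)/(x-1)$ extends continuously to all of $J'$, with values in the bounded mean-zero functions under the supremum norm. Let $\psi_x$ be a Bernstein polynomial approximation to it, and put $\phi_x=(x-1)\psi_x$. Then $\mathrm E\phi_x=0$. Also $\mathrm E\phi_x^2\le C(x-1)^2$ on $J'$, with $C$ independent of the degree of the approximation. We can write
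$$\mathrm E[(\xi-1)(1+\phi_x)^2]=(x-1)\big(1+\mathrm E\phi_x^2+r(x)\big), \tag{8}$$
where $r$ is the polynomial
$$r(x)=2\mathrm E[(\xi-1)\psi_x]+(x-1)\mathrm E[(\xi-1)\psi_x^2]-1-(x-1)^2\mathrm E\psi_x^2 .$$
This expression vanishes when $\psi^*$ replaces $\psi$. Hence a constant degree ensures $|r|\le\delta_1$ on $J'$.

*Step 2: a truncated product.* Write $\phi_k=\phi_{x'_k}(\xi_k)$ and $b_k=\mathrm E\phi_k^2$. By rule 2, $b_k\succeq0$ and $\sum_kb_k\preceq C_1$, where $C_1$ does not depend on $\delta_1$. For a constant integer $j$, define
$$q=\sum_{U\subseteq[K],\,|U|\le j}\ \prod_{k\in U}\phi_k,\qquad \Psi=\mathrm Eq^2=\sum_{|U|\le j}\ \prod_{k\in U}b_k .$$
Let $\Psi_k$ be the part of the last sum with $k\notin U$ and $|U|\le j-1$. Let $\Psi_k'$ be the part with $k\notin U$ and $|U|=j$. Separating the terms that contain $k$ gives
$$\Psi=(1+b_k)\Psi_k+\Psi_k',\qquad \mathrm E[(\xi_k-1)q^2]=\Psi_k\,\mathrm E[(\xi_k-1)(1+\phi_k)^2]. \tag{9}$$
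The $l$-th elementary symmetric polynomial in the $b_k$ is $\preceq(\sum_kb_k)^l/l!\preceq C_1^l/l!$. With $C_2=e^{C_1}$, it follows that
$$1\preceq\Psi\preceq C_2,\qquad0\preceq\Psi_k\preceq C_2,\qquad0\preceq\Psi_k'\preceq\delta_1,$$
where the last bound holds once $j$ is large enough.

Let $\Upsilon=C_2^{-1}\sum_{l<j'}(1-\Psi/C_2)^l$. Then $0\preceq\Upsilon\preceq1$ and $1-\Upsilon\Psi=(1-\Psi/C_2)^{j'}$. For a large constant $j'$, we get $0\preceq1-\Upsilon\Psi\preceq\delta_1$.

Set $W'=\Upsilon q^2+1-\Upsilon\Psi$. Then $W'\succeq0$ and $\mathrm EW'=1$. By (8) and (9),
$$\mathrm E[W'\xi_k]=1+(x_k'-1)(1+\Delta_k),\qquad \Delta_k=\Upsilon\big(\Psi-\Psi_k'+r(x_k')\Psi_k\big)-1 .$$
Rule 3 gives $|\Delta_k|\preceq(2+C_2)\delta_1$.

*Step 3: removing the error.* Put $z_k=-(x_k-1)\Delta_k/\lambda$. Then $\|z\|^2\preceq A_0(2+C_2)^2\delta_1^2/\lambda^2$. Choose $\delta_1$ so that $A_1\|z\|^2\preceq1$. The weight $W''=W^z+(1-A_1\|z\|^2)/2$ is then $\succeq0$, and (7) gives $\mathrm E[W''\xi_k]=1+z_k$.

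Thus $W=(1-\lambda)W'+\lambda W''$ satisfies $\mathrm E[W\xi_k]=x_k$. All degrees are bounded and all the functions of $\xi$ are bounded. So $W$ has coefficient norm at most $K^C$. ∎

*Proof of Lemma 2.2.* Consider the following $K+1$ choices of polynomials $(f_1,\dots,f_K)$.

- For one index $j$, take $f_j=\delta_0$, and take $f_k=1$ for $k\ne j$.
- For all $k$, take $f_k=\delta_0+(1-\delta_0)(1-w_k)^2$.

In each case, $\delta_0\le f_k\le C$ on $[-R,R]$. Also $\sum_k(f_k-1)^2\preceq C$, by Lemma B.2. By (4), Lemma B.3 applies to $x_k=\mu_{ik}f_k$, with the same $J$ and $A_0$ for every node $i$. Use the resulting weights in Lemma B.1. By (5), the adversary's matrix cancels, and (6) becomes
$$\sum_kw_kf_k\succeq-\delta_0 .$$
Since $c^Tw\preceq1$ and $\|c-\mathbf 1\|_1\le3K\vartheta$, we have $\sum_kw_k\preceq1+\delta_0$. Subtracting gives $\sum_kw_k(1-f_k)\preceq1+2\delta_0$. The left side is $(1-\delta_0)w_j$ in the first case, and $(1-\delta_0)\sum_k(2w_k^2-w_k^3)$ in the second. Finally, $(1+2\delta_0)/(1-\delta_0)\le1+\delta/2$. ∎

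## C Facet finding

*Proof of Lemma 2.5.* In this proof, $O(\cdot)$ hides absolute constants. Let $U$ be the set of the $K'$ indices not yet found.

A different choice of $Q$ only changes $\tilde x$ by an orthogonal map, which does not affect the law of the objectives. So choose $Q$ with $Qe_k=e_k$ for $k\in U$. Then $x_k-w_k$ has coefficient norm at most $CK^4\zeta_1$ for $k\in U$. Lemma 2.2 shows that $w_k^2(2-w_k)\succeq0$, so we may drop the terms with $k\notin U$ from its sum. For small $\zeta_1$, we get $|x_k-w_k|\preceq\delta/2$ and
$$x_k\preceq1+\delta,\qquad(1-\delta)\|x\|^2+\sum_{k\in U}x_k^2(1+\delta-x_k)\preceq1+\delta. \tag{10}$$

*Step 1: the two programs.* The variables in (1) are bounded by linear certificates, so the feasible sets are compact. Each point of $\mathcal D$ defines a pseudo-expectation. First-order optimality of $\Sigma_1$ therefore gives
$$x^T\Sigma_1^{-1}x\le K'\qquad\text{for all } w\in\mathcal D. \tag{11}$$
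Hence the uniform distribution on $\{e_k/c_k:k\in U\}$ is feasible for both programs. This and (10) give, for $j=1,2$,
$$\det(K'\Sigma_j)\ge(1-\delta)^{K'},\qquad1-\delta\le\mathrm{tr}\,\Sigma_j\le1+3\delta. \tag{12}$$

*Step 2: a good coordinate.* Put $a_{jk}=K'(\Sigma_j)_{kk}$. By (12) and Hadamard's inequality, the non-negative numbers $a_{jk}-1-\log a_{jk}$ have average at most $5\delta$ over $k\in U$. By (10) and (12), the non-negative numbers $K'\tilde{\mathrm E}_2[x_k^2(1+\delta-x_k)]$ have average at most $3\delta$. So some $k\in U$ satisfies
$$a_{1k},\,a_{2k}=1+O(\sqrt\delta),\qquad K'\tilde{\mathrm E}_2x_k^3\ge1-O(\sqrt\delta).$$
Cauchy–Schwarz then gives $K'\tilde{\mathrm E}_2x_k^4\ge1-O(\sqrt\delta)$.

Let $b=S^{1/2}e_k$ and $\bar b=b/\|b\|$. Then $b^T\tilde x=x_k$ and $\|b\|^2=1+O(\sqrt\delta)$. By the definition of $S$, the constraints of the second program certify $\|\tilde x\|^2\preceq1/(1-\delta)$. Moreover,
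$$\|\tilde{\mathrm E}_2[\tilde x\tilde x^T]\|\le1/(\delta K'). \tag{13}$$

Define $N(G)=K'\tilde{\mathrm E}_2[(\tilde x^TG\tilde x)\tilde x\tilde x^T]$. The matrix $N_0=N(\bar b\bar b^T)$ is positive semidefinite. Its trace is at most $1+O(\sqrt\delta)$, and $\bar b^TN_0\bar b\ge1-O(\sqrt\delta)$. Thus
$$\|N_0-\bar b\bar b^T\|_F^2\le(\mathrm{tr}\,N_0)^2-2\bar b^TN_0\bar b+1=O(\sqrt\delta).$$

*Step 3: rounding.* Write $N(G)=\sum_{j,l}G_{jl}N_{jl}$. For a unit vector $y$,
$$\sum_{j,l}\|N_{jl}y\|^2=K'^2\sup_{\|\mathcal T\|_F=1}\big(\tilde{\mathrm E}_2[\langle\mathcal T,\tilde x^{\otimes3}\rangle\,y^T\tilde x]\big)^2 .$$
We have $\langle\mathcal T,\tilde x^{\otimes3}\rangle^2\preceq\|\tilde x\|^4\|\mathcal T(\tilde x,\cdot,\cdot)\|_F^2$. By Cauchy–Schwarz and two uses of (13), the display is at most $4/\delta^2$.

The bound for symmetric Gaussian series [28, Theorem 4.1.1] gives
$$\mathrm E\|N(G)\|\le\Big(2\,\Big\|\sum_{j,l}N_{jl}^2\Big\|\log2K'\Big)^{1/2}\le3\delta^{-1}\sqrt{\log2K}.$$
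Decompose $G=z\bar b\bar b^T+G'$, where $z\sim\mathcal N(0,1)$ is independent of $G'$. Jensen's inequality gives $\mathrm E\|N(G')\|\le\mathrm E\|N(G)\|$. So, with probability at least $K^{-C}$,
$$z\ge\delta^{-2}\sqrt{\log2K}\qquad\text{and}\qquad\|N(G')\|\le6\delta^{-1}\sqrt{\log2K}.$$
On this event, $\|N(G)/z-\bar b\bar b^T\|=O(\delta^{1/4})$. Hence one of $\pm\hat u$ is within $O(\delta^{1/4})$ of $b$.

By (11), $\|\tilde x\|\le2$ on $\mathcal D$. The corresponding objective therefore differs from $w_k$ by $O(\delta^{1/4})$ on $\mathcal D$. This is at most $1/10$ when $\delta$ is small. ∎

Applying (11) and (12) with $F=\emptyset$ gives $\|e_k\|_*\le2\sqrt K$ and $\|\Sigma_0\|\le2$. Therefore
$$\|w\|/\sqrt2\le\|w\|_*\le2K\|w\|. \tag{14}$$

*Proof of Lemma 2.3.* Since $e_j/c_j\in\mathcal D$ for all $j$, we have $\|u\|_\infty\le2$ and $u_k/c_k\ge4/5$. The noise bound gives $\hat Z(e_k+2\epsilon\mathbf 1)\ge0$. After normalization, this vector is feasible for (2). So the optimal value is at least $u_k/c_k-CK\epsilon$.

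Let $w$ be optimal, and put
$$v=w-w_ke_k,\qquad r=\max\{c^Tv,\ \ell(v)/\eta\}.$$
Since $c^Tw=1$, we have $w=(1-c^Tv)e_k/c_k+v$. If $r=0$, then $v=0$ by Lemma A.1, and we are done. Otherwise $v/r\in\mathcal D$, so $\|v\|\le Rr$ and $|u^Tv|\le r/10$. Also $|c^Tv|\le r$, because $c^Tv\ge-\ell(v)$. It remains to bound $r$.

If $r=c^Tv$, optimality gives $(4/5)r\le r/10+CK\epsilon$. Hence $r\le CK\epsilon$.

If $r=\ell(v)/\eta$, apply Lemma A.2 with $\ell(w)=0$ and $\tau'=\tau$:
$$r\le(CK/\eta)\big(\sqrt{r(\tau+\epsilon)}+\sqrt\vartheta\,r\big).$$
By (3), the last term can be absorbed. Hence $r\le C(K/\eta)^2(\tau+\epsilon)$. ∎

*Proof of Lemma 2.4.* Let $w$ and $v$ be as in the previous proof. Suppose $c^Tw'=0$ and $\ell(w\pm w')\le\zeta_2$, and put $v'=w'-w'_ke_k$. Then $w\pm w'\in\mathcal D$. Lemma A.2 with $\tau'=\tau_1$ gives
$$\ell(v\pm v')\le CK\Big[\big(\tau_1+\epsilon+\sqrt{\zeta_2}/(c_0\tau_1^a)\big)^{1/2}+\sqrt\vartheta\Big].$$
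Summing the corresponding inequality for each row gives
$$\|\hat Zv'\|_1\le\|\hat Zv\|_1+\ell(v+v')+\ell(v-v').$$
By Lemma 2.3, $\|\hat Zv\|_1\le CK^3\vartheta/\eta^2$. By Lemma A.1 and $c_k|w_k'|=|c^Tv'|\le\|\hat Zv'\|_1$, we have $\|w'\|\le C\|\hat Zv'\|_1$. The choices in (3) make this at most $\zeta_1/(2K)$. By (14), $w$ is rigid.

Conversely, let $w$ be rigid and feasible for (2). Some $j$ has $\beta:=c_jw_j\ge1/K$. Put $v=w-w_je_j$. Lemma A.2 with $\tau'=\tau$ gives $\ell(v)\le CK\sqrt\vartheta\le\zeta_2$. In particular, $\beta=1-c^Tv\le2$.

Take $w'=\frac\beta2(e_j/c_j-w)$. Then $c^Tw'=0$, and
$$w+w'=\Big(1-\frac\beta2\Big)w+\frac{w_j}2e_j,\qquad w-w'=\frac{1+\beta}2w+\frac12v .$$
The loss is sublinear, so both vectors have loss at most $\zeta_2$. Rigidity and (14) give $\|w'\|\le\sqrt{2K}\zeta_1$. Hence $\|w-e_j/c_j\|\le3K^{3/2}\zeta_1$. ∎

## D Consistency of inferred parameters

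*Proof of Theorem 2.6.* Work on $\mathcal E$. By Lemma 2.4, every accepted vector is close to some $e_j/c_j$. By (14), two such vectors have $\|\cdot\|_*$-distance at least $1/2$ exactly when their indices differ. So every accepted vector represents a new facet.

By Lemmas 2.3–2.5, each draw leads to acceptance with probability at least $K^{-C}$. With $nK^C$ draws per pass, for a larger $C$, all passes succeed except with probability $2^{-n}$.

After its columns are permuted, $W$ is within $CK^2\zeta_1$ of the identity in spectral norm. So the $k$-th row of $W^{-1}$ satisfies the hypothesis of Lemma 2.3. The $k$-th column of $\hat W$ is then within $K^C(\epsilon+\tau)$ of $e_k/c_k$.

Finally, $|c_k-\sum_jM_{jk}|\le2K\epsilon$ and $\|E_i\|_1\le\epsilon\|m_i\|_1$. These give $|\hat M_{ik}-\bar M_{ik}|\le K^C(\epsilon+\tau)\|\bar m_i\|_1$. Summing over $k$ proves the error bound. The algorithm solves at most $n^C$ convex programs, each of size $n^{O(d)}$. ∎

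## E DCMMSB error bounds

*Proof of Lemma 3.1.* Take independent $\beta_{ik}\sim\mathrm{Beta}(\alpha_{ik},a-\alpha_{ik})$. The variables $a\beta_{ik}\xi_{ik}$ are independent $\mathrm{Gamma}(\alpha_{ik})$. Normalizing them gives $\mathrm{Dirichlet}(\alpha_i)$, so $\bar\theta_i=\beta_i/\|\beta_i\|_1$ works. By Cauchy–Schwarz and Jensen's inequality,
$$\mathrm E[\theta_{ik}\mid\bar\theta_i]\le\bar\theta_{ik}\,(\mathrm E\xi^2\,\mathrm E\xi^{-2})^{1/2}.\qquad∎$$

We use two published results. Let $P$ have rank $K$ and entries at most $\rho$. Let $V$ and $\hat V$ hold the $K$ eigenvectors of $P$ and $A$ whose eigenvalues are largest in absolute value, and put $v_{\max}=\max_{i,k}|V_{ik}|$.

- Suppose $n\rho\ge\log^4n$, $v_{\max}\le\sqrt\rho$ and $\sigma_K(P)\ge4\sqrt{n\rho}\log^2n$. Then, with probability $1-O(Kn^{-2})$, every row of $\hat V\hat V^T-VV^T$ has norm
$$O\Big(\frac{K\sqrt{Kn\rho}}{\sigma_K(P)}\Big)\big((K+\log^2n)v_{\max}+(K+1)n^{-4}\big).$$
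This is the row-wise concentration theorem of [2], in the form quoted in the appendix of [1].
- If $n\rho\ge\log n$, then $\|A-P\|=O(\sqrt{n\rho})$ with probability at least $1-1/n$ [29, Theorem 5.2].

*Proof of Theorem 3.2.* Let $\kappa$ denote the expression in parentheses in the theorem. We may assume that $\kappa$ is below any fixed negative power of $\nu$, since otherwise the bound is trivial.

The matrix $M=\Gamma\Theta$ satisfies Assumption 2.1 with $h_i=\bar\gamma_i\bar\theta_i$ and $t_i=f_i(\theta_i)/\bar\theta_i^T\xi_i$. The moment bounds follow from Jensen's inequality, because $\mathrm E\xi^{-4}<\infty$. Also $\omega\le C\nu^2/n$. Choose $\tau$ so that $p=n^{-1/4}$, which gives $\tau\le Cn^{-1/(4a)}$.

On $\mathcal E$, the column sums $d_k$ of $\Gamma\Theta$ lie in $[n/(C\nu^2),n]$. Hence
$$1/(\nu n)\le\|\bar m_i\|_1\le C\nu^2/n .$$
Lemma A.1 gives $\sigma_K(\Gamma\Theta)\ge\sqrt n/\nu^C$. It follows that $\sigma_K(P)\ge n\rho/\nu^C$ and $v_{\max}\le\nu^C/\sqrt n$.

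So the rows of $\hat V\hat V^T-VV^T$ have norm at most $\nu^C\kappa/\sqrt n$. In particular, $\sigma_K(V^T\hat V)\ge1/2$. Write $V=\bar MX$, where $\|X^{-1}\|=\|\bar M\|\le\nu^C/\sqrt n$. Then
$$\hat V=\bar M(XV^T\hat V)+(\hat V\hat V^T-VV^T)\hat V$$
is an instance of Problem 2 with $\epsilon\le\nu^C\kappa$. Theorem 2.6 gives $\hat M$ with relative row error $\nu^C\kappa$. We suppress the permutation.

It remains to find the column scales. We have $P=\bar M\tilde B\bar M^T$, where $\tilde B_{kl}=\rho d_kd_lB_{kl}$. In particular, $\tilde B_{kk}=\rho d_k^2$. Let $\hat B=\hat M^+A(\hat M^+)^T$, where $\hat M^+$ is the pseudoinverse. Since $\|\hat M^+\|\le C\sqrt n$ and $\|\hat M^+\bar M-I\|\le\nu^C\kappa$,
$$\|\hat B-\tilde B\|\le\nu^C\kappa\rho n^2+Cn\sqrt{n\rho}\le\nu^C\kappa\rho n^2 .$$
Thus $\hat B_{kk}^{1/2}$ estimates $\sqrt\rho\,d_k$ with relative error $\nu^C\kappa$. The rows of $\hat M\,\mathrm{diag}(\hat B_{kk}^{1/2})$ therefore estimate $\sqrt\rho\,\gamma_i\theta_i$ with relative error $\nu^C\kappa$. Scaling them to unit $\ell_1$ norm gives $\hat\Theta$. ∎

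## F Topic model error bounds

*Proof of Theorem 3.3.* Let $\hat U$ be the empirical joint distribution of the first two words of the documents. Its mean is $U=T\,\mathrm E[\pi\pi^T]\,T^T$, and $\mathrm E\|\hat U-U\|_F^2\le1/D$. So $\Delta:=\|\hat U-U\|\le D^{-1/4}$ with probability at least $1-D^{-1/2}$.

Lemma A.1 gives $\sigma_K(U)\ge\lambda/(Cn)$. Since $T_{\min}\le1$, the proviso in the theorem ensures $\Delta\le\sigma_K(U)/4$.

Let $\hat V$ hold the top $K$ right singular vectors of $\hat U$, and put
$$\hat Z=\hat U\hat V=TY_P+(\hat U-U)\hat V,\qquad Y_P=\mathrm E[\pi\pi^T]\,T^T\hat V .$$
We have $\sigma_K(U\hat V)\ge\sigma_K(U)-2\Delta$ and $\|T\|\le\sqrt K$. Hence $\sigma_K(Y_P)\ge\sigma_K(U)/(2\sqrt K)$. Thus $\hat Z$ is an instance of Problem 2 with
$$\epsilon\le\frac{2K\Delta}{\sigma_K(U)\,T_{\min}}\le\frac{CKn}{\lambda T_{\min}D^{1/4}}.$$
Theorem 2.6 completes the proof. ∎
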